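# A Scalar Proof of Chen's Error Bound for the Second-Order Cone Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** J.-S. Chen proved that two merit functions built from the Jordan product give global error bounds for a solvable second-order cone complementarity problem whose mapping has the uniform $P^*$-property. We give a short, self-contained proof under the same hypotheses, with equal or better constants. One elementary identity replaces both the theory of operator commuting elements and the quoted Fischer–Burmeister inequality. We also recover Chen's bounded level sets for $R_{01}$- and $R_{02}$-functions. In the $R_{01}$ case we require the level to lie below the supremum of the penalty function, and an example shows that this requirement cannot be dropped.

**Keywords** Error bounds · Fischer–Burmeister function · Level sets · Merit functions · Second-order cones

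## 1 Introduction

Let $n\ge2$, write vectors as $p=(p_1,p_2)\in\mathbb R\times\mathbb R^{n-1}$, and let $\mathcal K=\{p:\|p_2\|\le p_1\}$. Given a continuous map $F:\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem (SOCCP) asks for $\zeta$ such that

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle\zeta,F(\zeta)\rangle=0. \tag{1}$$

As in Chen's paper [1], we work with a single cone.

One way to solve (1) is to minimize a merit function, that is, a nonnegative function vanishing exactly at the solutions. The functions considered here involve the Jordan product and the Fischer–Burmeister function,

$$p\circ q=(\langle p,q\rangle,\ p_1q_2+q_1p_2),\qquad \phi_{\rm FB}(x,y)=(x^2+y^2)^{1/2}-x-y .$$

Here $p^2=p\circ p$, and the square root is the one lying in $\mathcal K$. Let $p_+$ denote the projection of $p$ onto $\mathcal K$. Let $\psi_0$ be a smooth function that vanishes on $(-\infty,0]$ and has positive derivative on $(0,\infty)$. For a function $\tilde\psi\ge0$, put

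$$
\begin{aligned}
f_{\rm LT}(\zeta)&=\psi_0(\langle F(\zeta),\zeta\rangle)+\tilde\psi(F(\zeta),\zeta),\\
\widehat{f_{\rm LT}}(\zeta)&=\tfrac12\|(F(\zeta)\circ\zeta)_+\|^2+\tilde\psi(F(\zeta),\zeta).
\end{aligned}\tag{2}
$$

The standard choices of $\tilde\psi(x,y)$ are

$$\tilde\psi_1=\tfrac12\big(\|(-x)_+\|^2+\|(-y)_+\|^2\big),\qquad \tilde\psi_2=\tfrac12\|(\phi_{\rm FB})_+\|^2,\qquad \psi_{\rm FB}=\tfrac12\|\phi_{\rm FB}\|^2 .$$

For $\tilde\psi=\psi_{\rm FB}$, the functions (2) are written $f_{\rm YF}$ and $\widehat{f_{\rm YF}}$. These constructions go back to Luo and Tseng [2] and to Yamashita and Fukushima [3]. Their second-order cone versions were shown in [4–6] to give error bounds when $F$ is strongly monotone.

The main theorem of [1] (Propositions 3.1 and 3.2 there) needs only the uniform $P^*$-property. It states that, if $\zeta^*$ solves (1), then $\|\zeta-\zeta^*\|^2$ is at most a constant times

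$$r(\zeta):=\|(F(\zeta)\circ\zeta)_+\|+\|(-F(\zeta))_+\|+\|(-\zeta)_+\|, \tag{3}$$

and it deduces error bounds in terms of $\widehat{f_{\rm LT}}$ and $\widehat{f_{\rm YF}}$. Later error bounds use other hypotheses, such as a uniform trace-$P$ property with Lipschitz continuity [7], a uniform Cartesian $P$-property [8], or $R_0$-type conditions [9].

The simplest earlier proof of this theorem known to us is the original one. It passes from complementarity to a vanishing Jordan product, then to operator commutativity, and then, by [10, Lemma X.2.2], to a common Jordan frame. It matches two spectral factorizations in that frame and computes with the idempotents. To reach the merit functions, it quotes an inequality for $\phi_{\rm FB}$ from [6].

Our purpose is to do without these tools. Like Chen, we expand the product in the $P^*$-inequality at the solution and bound three terms. The difference is that the algebra is done with real numbers, by means of one identity (Lemma 2.1). The equality case of the Cauchy–Schwarz inequality shows that the identity applies at the solution, and the same identity proves the inequality for $\phi_{\rm FB}$. Section 3 contains the proof, and Section 4 treats level sets.

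## 2 Preliminaries

For a unit vector $w\in\mathbb R^{n-1}$, define the linear functional

$$\ell_w(p):=\langle p,(1,w)\rangle=p_1+\langle w,p_2\rangle .$$

The spectral values of $p$ are

$$\lambda_1(p)=p_1-\|p_2\|=\min_w\ell_w(p),\qquad \lambda_2(p)=p_1+\|p_2\|=\max_w\ell_w(p). \tag{4}$$

Each extremum is attained at some $w$ with $p_2\in\mathbb Rw$. In particular, $p\in\mathcal K$ if and only if $\ell_w(p)\ge0$ for every $w$.

**Lemma 2.1** *For all $p,q\in\mathbb R^n$ and every unit vector $w$,*

$$\ell_w(p\circ q)=\langle p_1w+p_2,\ q_1w+q_2\rangle. \tag{5}$$

*Consequently $\ell_w(p^2)\ge0$, and*

$$\ell_w(p\circ q)=\ell_w(p)\,\ell_w(q)\qquad\text{whenever } p_2\in\mathbb Rw. \tag{6}$$

*Proof* Both sides of (5) equal $p_1q_1+\langle p_2,q_2\rangle+p_1\langle w,q_2\rangle+q_1\langle w,p_2\rangle$. If $p_2\in\mathbb Rw$, then $p_1w+p_2=\ell_w(p)w$, which gives (6). □

We also use two elementary facts. First, by the Cauchy–Schwarz inequality,

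$$\langle p,q\rangle\ge\|p_2\|\|q_2\|+\langle p_2,q_2\rangle\ge0\qquad\text{for }p,q\in\mathcal K. \tag{7}$$

Second, the projection onto a closed convex cone satisfies $\langle p,k\rangle\le\langle p_+,k\rangle$ for every $k$ in the cone, with equality at $k=p_+$. Hence

$$\|p_+\|=\max\{\langle p,k\rangle: k\in\mathcal K,\ \|k\|\le1\}. \tag{8}$$

Taking $k=(1,w)/\sqrt2$ gives

$$\ell_w(p)\le\sqrt2\,\|p_+\|. \tag{9}$$

We now state the hypotheses of [1], which draws on [11] among other sources. The spectral vectors of $\xi$ are $\frac12(1,\pm w)$, where $w$ is a unit vector with $\xi_2\in\mathbb Rw$. So [1, Definition 2.1(g)] reads as follows.

**Definition 2.1** The map $F$ has the *uniform $P^*$-property* with modulus $\rho>0$ if

$$2\rho\|\zeta-\xi\|^2\le\max_{\pm}\ \ell_{\pm w}\big((\zeta-\xi)\circ(F(\zeta)-F(\xi))\big) \tag{10}$$

for all $\zeta,\xi\in\mathbb R^n$ and all unit vectors $w$ with $\xi_2\in\mathbb Rw$.

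When $\xi_2=0$, it makes no difference whether (10) is required for one $w$ or for all. Indeed, for any $w$ we may apply (10) at $\xi+(0,tw)$ and let $t\downarrow0$.

**Definition 2.2** Consider the sequences $\{\zeta^k\}$ with

$$\|\zeta^k\|\to\infty,\qquad \|(-\zeta^k)_+\|+\|(-F(\zeta^k))_+\|=o(\|\zeta^k\|). \tag{11}$$

(a) $F$ is an *$R_{01}$-function* if each of them satisfies $\liminf_k\langle\zeta^k,F(\zeta^k)\rangle/\|\zeta^k\|^2>0$.

(b) $F$ is an *$R_{02}$-function* if each of them satisfies $\liminf_k\lambda_2(\zeta^k\circ F(\zeta^k))/\|\zeta^k\|^2>0$.

## 3 Error Bounds

The condition on $\tilde\psi$ in Chen's error bound is that, for some $\alpha>0$,

$$\tilde\psi(x,y)\ge\alpha\big(\|(-x)_+\|^2+\|(-y)_+\|^2\big)\qquad\text{for all }x,y. \tag{12}$$

For $\tilde\psi_1$ this holds with $\alpha=\frac12$ by definition. The other two standard choices are covered by the following inequality of Chen and Tseng [6]. It rests on the inclusion $(x^2+y^2)^{1/2}-y\in\mathcal K$, known from [12]. We obtain that inclusion from (6) by adapting the classical eigenvector proof that the matrix square root is monotone (see, e.g., [13]).

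**Lemma 3.1** *The functions $\tilde\psi_2$ and $\psi_{\rm FB}$ satisfy (12) with $\alpha=\frac14$.*

*Proof* Let $z=(x^2+y^2)^{1/2}$. By (4), choose $\ell=\ell_w$ with $z_2-y_2\in\mathbb Rw$ and $\ell(z-y)=\lambda_1(z-y)$. Lemma 2.1 gives

$$0\le\ell(x^2)=\ell\big((z-y)\circ(z+y)\big)=\ell(z)^2-\ell(y)^2 .$$

Since $\ell(z)\ge0$, it follows that $\ell(z-y)\ge0$, that is, $z-y\in\mathcal K$.

Now $\phi_{\rm FB}=-x+(z-y)$, so (7) and (8) give $\|(-x)_+\|\le\|(\phi_{\rm FB})_+\|\le\|\phi_{\rm FB}\|$. By symmetry, the same holds with $y$ in place of $x$. Square and add. □

**Proposition 3.1** *Let $F$ have the uniform $P^*$-property with modulus $\rho$, and let $\zeta^*$ solve (1). Put $M=\max\{1,\lambda_2(\zeta^*),\lambda_2(F(\zeta^*))\}$ and $\tau=\sqrt2\rho/M$. If $\tilde\psi$ satisfies (12), then for all $\zeta\in\mathbb R^n$,*

$$\tau\|\zeta-\zeta^*\|^2\ \le\ r(\zeta)\ \le\ \sqrt{2+2/\alpha}\ \widehat{f_{\rm LT}}(\zeta)^{1/2}. \tag{13}$$

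*In particular, $\tau\|\zeta-\zeta^*\|^2\le r(\zeta)\le\sqrt{10}\,\widehat{f_{\rm YF}}(\zeta)^{1/2}$.*

*Proof* Write $a=\zeta^*$, $b=F(\zeta^*)$, $x=\zeta$ and $y=F(\zeta)$. Since $\langle a,b\rangle=0$, equality holds throughout (7) for $a$ and $b$. Thus $a_2$ and $b_2$ lie on a common line through the origin. By (10) and (6), one of the two unit vectors $w$ on this line satisfies, with $\ell=\ell_w$,

$$
\begin{aligned}
2\rho\|x-a\|^2&\le\ell\big((x-a)\circ(y-b)\big)\\
&=\ell(x\circ y)+\ell(a)\ell(-y)+\ell(b)\ell(-x)+\ell(a)\ell(b).
\end{aligned}
$$

The last term vanishes, because the two nonnegative numbers $\ell_w(a)\ell_w(b)$ and $\ell_{-w}(a)\ell_{-w}(b)$ have sum $2\langle a,b\rangle=0$. Since $\ell(a),\ell(b)\in[0,M]$, inequality (9) bounds the remaining terms by $\sqrt2M\,r(\zeta)$. This proves the first inequality in (13).

For the second, the Cauchy–Schwarz inequality and (12) give

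$$r(\zeta)^2\le\Big(2+\frac2\alpha\Big)\Big(\tfrac12\|(x\circ y)_+\|^2+\alpha\|(-y)_+\|^2+\alpha\|(-x)_+\|^2\Big)\le\Big(2+\frac2\alpha\Big)\widehat{f_{\rm LT}}(\zeta).$$

By Lemma 3.1, the last assertion is the case $\tilde\psi=\psi_{\rm FB}$, $\alpha=\frac14$. □

This contains Propositions 3.1 and 3.2 of [1]. The constant $\tau$ is the same as there. The factors $\sqrt{2+2/\alpha}$ and $\sqrt{10}$ are smaller than the original $\sqrt2+\sqrt{2/\alpha}$ and $3\sqrt2$.

## 4 Bounded Level Sets

For level sets, [1] assumes that

$$\tilde\psi(x^k,y^k)\to\infty\quad\text{whenever}\quad\lambda_1(x^k)\to-\infty\ \text{ or }\ \lambda_1(y^k)\to-\infty, \tag{14}$$

and quotes two further lemmas to verify this for the standard choices. These are not needed. By (4) and (9), $-\lambda_1(x)\le\sqrt2\|(-x)_+\|$, so (12) implies (14). The next result therefore covers $\tilde\psi_1$, $\tilde\psi_2$ and $\psi_{\rm FB}$, and with them $f_{\rm YF}$ and $\widehat{f_{\rm YF}}$. The argument by contradiction is that of [1].

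**Proposition 4.1** *Let $\tilde\psi\ge0$ satisfy (14), and let $\gamma\ge0$.*

(a) *If $F$ is an $R_{01}$-function and $\gamma<\sup\psi_0$, then $\{\zeta:f_{\rm LT}(\zeta)\le\gamma\}$ is bounded. When $\psi_0$ is unbounded, this applies to every $\gamma$.*

(b) *If $F$ is an $R_{02}$-function, then $\{\zeta:\widehat{f_{\rm LT}}(\zeta)\le\gamma\}$ is bounded.*

*Proof* Suppose that the set contains a sequence with $\|\zeta^k\|\to\infty$. By (14), applied to subsequences, $\lambda_1(\zeta^k)$ and $\lambda_1(F(\zeta^k))$ are bounded below. For $v\in\mathcal K$ we have $\langle-p,v\rangle\le-\lambda_1(p)v_1$, so (8) gives $\|(-p)_+\|\le\max\{0,-\lambda_1(p)\}$. Hence (11) holds.

In case (a), choose $T$ with $\psi_0(T)>\gamma$. Since $\psi_0$ is nondecreasing, $\langle\zeta^k,F(\zeta^k)\rangle<T$. In case (b), inequality (9) gives $\lambda_2(\zeta^k\circ F(\zeta^k))\le2\sqrt\gamma$. Each bound contradicts the corresponding part of Definition 2.2. □

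Part (b) is [1, Proposition 4.2]. Part (a) is stated in [1, Proposition 4.1] without the condition $\gamma<\sup\psi_0$. That condition is automatic for the penalty $\frac14\max\{0,t\}^4$ suggested there, but it cannot be omitted in general.

**Example 4.1** Let $n=2$, and write $\zeta=[s,t]$ for $s=\zeta_1+\zeta_2$ and $t=\zeta_1-\zeta_2$. In these coordinates $\mathcal K$ is the nonnegative quadrant, the Jordan product is componentwise, and $\|\zeta\|^2=(s^2+t^2)/2$. The map

$$F[s,t]=[\,s(1-t)^2,\ t(1+s^2)\,]$$

is an $R_{01}$-function, because

$$2\langle\zeta,F(\zeta)\rangle=s^2\big((1-t)^2+t^2\big)+t^2\ge\|\zeta\|^2 .$$

On the ray $\zeta=[s,1]$, $s\ge0$, we have $F(\zeta)=[0,1+s^2]$ and $\phi_{\rm FB}=[0,c]$ with $-1\le c\le0$. Thus $\tilde\psi_1=\tilde\psi_2=0$ and $\psi_{\rm FB}\le\frac14$ there. If $\psi_0(u)=e^{-1/u}$ for $u>0$, then for each of the three standard choices the level set with $\gamma=\frac54$ contains the whole ray.

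## 5 Final Remarks

The error bound rests on two uses of the product rule (6). At the solution, $w$ is taken along the line containing $a_2$ and $b_2$. In Lemma 3.1, it is taken along $z_2-y_2$. Neither use requires a distinction between interior points, boundary points and the origin.

We do not claim the rule itself as new. It is the scalar form of the relation $p\circ u=\lambda u$ for a spectral vector $u$ of $p$, which enters Chen's computation. A version for homogeneous cones appears in the proof of [7, Proposition 2.8]. The simplification is that the rule can be checked directly and then supplies all the Jordan algebra that the proof needs.

Finally, [1, Section 5] leaves open whether the uniform $P^*$-property allows the first term of (3) to be replaced by $\max\{0,\langle F(\zeta),\zeta\rangle\}$. In general it does not. In the coordinates of Example 4.1, let $F[s,t]=[s-3t,\,t]$. This linear map has the uniform $P^*$-property, since $\max\{s(s-3t),t^2\}$ is continuous, homogeneous of degree two, and positive away from the origin. The point $\zeta^*=0$ solves (1). At $\zeta=[t,t]$ with $t>0$, the modified residual is $\sqrt2\,t$, whereas $\|\zeta-\zeta^*\|^2=t^2$. So the modified bound fails as $t\to\infty$. This does not exclude error bounds of a different form for $f_{\rm LT}$ and $f_{\rm YF}$.
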